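# Two-eigenfunction correlation in the Anderson insulator: proof of the logarithmic enhancement and of the repulsive core

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pairs of eigenfunctions of the Anderson model on $\mathbb Z^d$, $d\ge1$, whose energies differ by a small amount $\omega$. The site energies have a compactly supported, piecewise Lipschitz density. We work where fractional moments of the Green function decay exponentially and the density of states is positive. With energies resolved on the scale $\omega$, we prove that the mean overlap of two probability densities is of order $\ln^{d-1}(1/\omega)$ at every small $\omega$, as predicted by Cuevas and Kravtsov. After averaging over a window of length $S$ in $\ln\omega$, the prefactor is $\frac d2|B|P_2+O(S^{-c})$, where $P_2$ is the inverse participation ratio and $B$ is the unit ball of the Lyapunov norm. We also prove that the repulsive core of the pair is asymptotically $\ln(1/\omega)B$, which gives the leading correction to Poisson level statistics. Finally, the time-averaged return probability in a localized energy window approaches its limit at the rate $t^{-1}\ln^{d-1}t$. The main tool is a renewal theorem for the logarithm of the Green function.

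## I. Introduction

In the localized phase of a disordered lattice, single eigenfunctions and the levels of a large sample are well understood. The former decay exponentially [1,2] and the latter obey Poisson statistics [3]. Much less is known about two states that have nearly equal energies and lie close enough to feel each other. Such pairs are invisible in the Poisson limit. Yet they determine the matrix elements of a local interaction, and so enter the theory of superconductivity of localized electrons [4].

Their correlation is measured by the mean $C(\omega)$ of $\sum_x\psi_i(x)^2\psi_j(x)^2$ over pairs with $|E_i-E_j|=\omega$. States placed independently in a sample of $\mathcal V$ sites would give $\mathcal VC(\omega)=1$. Cuevas and Kravtsov [5] found numerically that the three-dimensional insulator exceeds this value, and predicted

$$\mathcal V C(\omega)\sim \xi^{d-d_2}\ln^{d-1}(\delta_\xi/\omega),\qquad \omega\ll\delta_\xi . \tag{1}$$

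Here $\xi$ is the localization length, $\delta_\xi$ is the level spacing in a localization volume, and $d_2$ is a fractal dimension. They also described a repulsion of localization centers up to the distance $2\xi\ln(\delta_\xi/\omega)$.

Both predictions rest on Mott's picture [6] of two wells that hybridize when their tunnelling amplitude is of order $\omega$. In the physics literature, pair correlations have been computed in one dimension [7,8], by expansion in the density of wells [9], and on the Bethe lattice [10]. The associated level repulsion is discussed in Ref. [11].

The closest rigorous results are one-sided. Nakano [12] and, in one dimension, Bourgain [13] showed that close levels have distant centers. Klein, Lenoble and Müller [14] bounded the ac conductivity by applying Minami's estimate in a box of side $\ln(1/\omega)$. That method counts the volume of a ball where Mott counts its surface. It therefore gives one logarithm too many, and it gives no lower bound. Remark 2.5 of Ref. [14] questions whether the surface count is correct.

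The difficulty is that tunnelling amplitudes fluctuate strongly. The resonant partners of a state form a rough random shell, and its size is needed at every value of $\omega$. For the analogous shell in first-passage percolation, Damron, Hanson and Lam [15] proved surface order at most times. For all times they proved it up to logarithms, under an unproved curvature assumption.

In this paper we prove the surface law for the Anderson model with no assumption on the shape of the shell. The idea is that each level set of the Green function is locally almost parallel to the preceding ones. By an inequality of Kneser [16], the area of parallel surfaces cannot grow quickly. We apply this on all scales and show that the errors are summable.

Section II defines the model and states the results. Section III shows that the logarithm of the Green function behaves as a random distance. Section IV counts the resonant partners, and Sec. V justifies the two-well picture. Section VI derives the enhancement, the repulsion and the return probability. The Conclusion lists what is proved and what is left open.

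## II. The Anderson insulator: model and results

Let $(H\psi)(x)=\sum_{x'\sim x}\psi(x')+V_x\psi(x)$ on $\ell^2(\mathbb Z^d)$. The $V_x$ are independent with a common density $\rho$. We assume that $\rho$ has compact support and is Lipschitz on each of finitely many intervals partitioning $\mathbb R$. This covers the box and triangular distributions used in Ref. [5].

We write $|x|$ for the maximum norm, $Q_r(x)=\{z:|z-x|\le r\}$ and $Q_r=Q_r(0)$. Let $H_\Lambda$ be the restriction of $H$ to $\Lambda$, and let $G_\Lambda(z)=(H_\Lambda-z)^{-1}$, extended by zero. Our localization hypothesis is that, for a bounded open interval $I$ and some $s\in(0,1)$,

$$\mathbb E|G_\Lambda(x,y;E+i\eta)|^s\le Ce^{-c|x-y|}\qquad(\Lambda\subset\mathbb Z^d,\ E\in I,\ \eta>0). \tag{FM}$$

It holds, for example, at all energies for strong disorder [1]. It implies that the spectrum in $I$ is pure point and simple, with real normalized eigenfunctions satisfying $\mathbb E\sum_{E_i\in I}|\psi_i(0)\psi_i(y)|\le Ce^{-c|y|}$ [2,17]. **The assumptions on $\rho$ and (FM) are in force throughout.** Constants $C,c>0$ may change from line to line. They are independent of $E\in I$, except in the lower bound of Theorem 1.

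Fix $E\in I$. Section III shows that $G=\lim_nG_{Q_n}(E)$ exists, and that

$$T(x,y)=-\ln|G(x,y)|,\qquad \gamma(x)=\lim_{n\to\infty}\mathbb E\,T(0,nx)/n$$

define a norm $\gamma$ on $\mathbb R^d$, the *Lyapunov norm*. Let $B=\{\gamma\le1\}$, with volume $|B|$. Put

$$a_x=V_x-\frac1{G(x,x)},\qquad n_x=\|G\delta_x\|_2,\qquad N_x=\frac{n_x^2}{G(x,x)^2},$$

$$\nu=\mathbb E\,\rho(a_0),\qquad \nu P_2=\mathbb E\,[\rho(a_0)/N_0].$$

Setting $V_0=a_0$ creates an eigenfunction of energy $E$ with $\psi(0)^2=1/N_0$. By spectral averaging [2], $\nu$ and $\nu P_2$ are therefore densities of the measures $\mathbb E\sum_i\psi_i(0)^2\delta_{E_i}$ and $\mathbb E\sum_i\psi_i(0)^4\delta_{E_i}$. Thus $\nu$ is the density of states and $P_2$ is the mean inverse participation ratio.

To resolve energies on the scale $\omega$, fix a symmetric Lipschitz function $f\ge0$ on $\mathbb R^2$ with integral one and with compact support disjoint from the diagonal. Constants may depend on $f$. Set

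$$L=\ln\frac1\omega,\qquad f_\omega(z,z')=f\Big(\frac{z-E}\omega,\frac{z'-E}\omega\Big),\qquad \chi_{ij}(y)=\psi_i(0)\psi_j(y)-\psi_j(0)\psi_i(y),$$

and define

$$K(\omega)=\frac1{\omega^{2}}\,\mathbb E\sum_{i,j}f_\omega(E_i,E_j)\,\psi_i(0)^2\psi_j(0)^2,\qquad F_\omega(y)=\frac1{2\omega^{2}}\,\mathbb E\sum_{i,j}f_\omega(E_i,E_j)\,\chi_{ij}(y)^2 .$$

The ratio $K/\nu^2$ is the infinite-volume form of $\mathcal VC(\omega)$. The function $F_\omega(y)$ is the pair density, at separation $y$, of two fermions occupying the two levels. It describes the repulsion without requiring a choice of localization centers.

**Theorem 1 (enhancement).** *Suppose $\nu>0$. For all sufficiently small $\omega$,*

$$cL^{d-1}\le K(\omega)\le CL^{d-1}. \tag{2}$$

*Moreover, for every $S\ge1$,*

$$\limsup_{\omega\to0}\left|\frac1{SL^{d-1}}\int_0^SK(e^{-t}\omega)\,dt-\frac d2\,|B|\,P_2\,\nu^2\right|\le CS^{-c}. \tag{3}$$

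*The upper bound in (2) does not need $\nu>0$ and is uniform on compact subsets of $I$.*

**Theorem 2 (repulsion).** *Let $\omega\to0$ and $y/L\to x\in\mathbb R^d$. Then $F_\omega(y)\to0$ if $\gamma(x)<1$, and $F_\omega(y)\to\nu^2$ if $\gamma(x)>1$. For small $\omega$ the limit $F_\omega(\infty)=\lim_{|y|\to\infty}F_\omega(y)$ exists, and*

$$\lim_{\omega\to0}\frac1{L^d}\sum_y\big[F_\omega(y)-F_\omega(\infty)\big]=-\nu^2|B|. \tag{4}$$

The cross term in $\chi_{ij}(y)^2$ sums to zero over $y$ by orthogonality. The sum in (4) is therefore the covariance of the local densities of states at the two energies, summed over space. This is the connected two-level correlation per unit volume, which vanishes for Poisson levels.

**Corollary (return probability).** *Let $J\subset I$ be a compact interval with $\int_J\nu\,dE>0$. Put $P(t)=\mathbb E|\langle\delta_0,e^{-itH}1_J(H)\delta_0\rangle|^2$ and $\bar P(t)=\int_0^\infty e^{-u}P(ut)\,du$. For large $t$, the difference $\bar P(t)-\bar P(\infty)$ lies between two positive multiples of $t^{-1}\ln^{d-1}t$.*

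We use four known inequalities. The symbols $\mathbb E_Q$ and $\mathbb P_Q$ denote integration over $(V_x)_{x\in Q}$ with the other variables fixed, and $\Lambda$ is finite.

* *A priori bound* [1,2]: $\mathbb E_{\{x,y\}}|G_\Lambda(x,y;E)|^s\le C$.
* *Wegner's estimate* [18]: $\mathbb P(\|G_\Lambda(E)\|>t)\le C|\Lambda|/t$.
* *Minami's estimate* [3]: for $\operatorname{Im}z>0$, the $2\times2$ block $g$ of $G_\Lambda(z)$ on two sites $x,y$ satisfies $\mathbb E_{\{x,y\}}\det\operatorname{Im}g\le\pi^2\|\rho\|_\infty^2$.
* *Talagrand's inequality* [19]: let $X$ be a function of finitely many independent variables, with median $m$. Suppose $X(V')\le X(V)+\sum_z\beta_z(V)1[V_z\ne V'_z]$ for all $V,V'$, and $\sum_z\beta_z^2\le\Sigma^2$. Then $\mathbb P(|X-m|\ge t)\le4e^{-t^2/(4\Sigma^2)}$.

## III. The Green function as a random distance

### A. Elementary inequalities

For finite $\Lambda$, the matrix $G_\Lambda=G_\Lambda(E)$ exists almost surely and satisfies (FM) by Fatou's lemma. For $x\in\Lambda\subset\Lambda'$,

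$$G_{\Lambda'}(x,z)-G_\Lambda(x,z)=-\sum_{u\in\Lambda,\ u'\in\Lambda'\setminus\Lambda,\ u\sim u'}G_\Lambda(x,u)\,G_{\Lambda'}(u',z). \tag{5}$$

By (FM) and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_z|G_{\Lambda'}(x,z)-G_\Lambda(x,z)|^{s/2}\le Ce^{-cR}\qquad\text{if }\Lambda\supset Q_R(x). \tag{6}$$

Hence $G_{Q_n}\delta_x$ converges almost surely in $\ell^1$. The limit $G$ is symmetric, translation covariant, and solves $(H-E)G\delta_x=\delta_x$. It inherits (FM), the a priori bound, (5) and (6).

Write $X\prec_Qb$ if $\mathbb E_Qe^{X_+/b}\le2$ almost surely. This relation survives enlarging $Q$ or $b$. By convexity, $X\prec_Qb$ and $X'\prec_Qb'$ imply $X+X'\prec_Qb+b'$. A uniform exponential tail under $\mathbb P_Q$ implies $X\prec_QC$.

**Lemma 1.** *The following hold on $\mathbb Z^d$, and also for $T_\Lambda=-\ln|G_\Lambda|$ in any cube $\Lambda$.*

(a) $-T(x,y)\prec_{\{x,y\}}C$.

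(b) $T(x,z)-T(x,y)-T(y,z)\prec_{\{y\}}C$.

(c) $T(x,y)\prec_QC(1+|x-y|)$ *for* $Q=Q_{|x-y|+2}(x)$.

(d) $|T(x,y)-\mathbb E_QT(x,y)|\prec_QC|Q|$ *for every finite nonempty* $Q$.

*Proof.* We argue in finite volume and pass to the limit by Fatou's lemma. Part (a) is the a priori bound.

By Cramer's rule, $G_\Lambda(x,z)=p/q$, where $p$ and $q$ are affine in each $V_u$. If $x$ and $z$ are connected in $\Lambda$, then $p\ne0$ almost surely. Indeed, the product of the $V_u$ off a fixed shortest path has coefficient $\pm1$ in $p$.

For (b), note that

$$\frac{G_\Lambda(x,y)G_\Lambda(y,z)}{G_\Lambda(x,z)}=-\frac{\partial}{\partial V_y}\ln|p/q|=\frac1{V_y-\zeta_q}-\frac1{V_y-\zeta_p}.$$

The roots $\zeta_p,\zeta_q$ do not depend on $V_y$, and a term is absent if its polynomial is constant in $V_y$. The modulus exceeds $t$ with $\mathbb P_{\{y\}}$-probability at most $C/t$.

For (c), the identity $1/G_\Lambda(u,u)=V_u-E-\sum_{v,v'\sim u}G_{\Lambda\setminus u}(v,v')$ and the a priori bound give $T_\Lambda(u,u)\prec_{Q_1(u)}C$ for any finite $\Lambda$. For $x\sim x'$ and $u\ne x,x'$, Cramer's rule gives

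$$G_\Lambda(x,x')=G_{\Lambda\setminus u}(x,x')\,(V_u-\zeta)\,G_\Lambda(u,u),$$

with $\zeta$ independent of $V_u$. Thus $T_\Lambda(x,x')-T_{\Lambda\setminus u}(x,x')\prec_{Q_1(u)}C$. Delete the other neighbors of $x$ and $x'$ one at a time. The remaining Green function has modulus $|(V_x-E)(V_{x'}-E)-1|^{-1}\ge c$. This proves (c) for neighbors. Applying (b) along a shortest path proves it in general.

For (d), replace the variables in $Q$ one at a time by independent copies $V_u'$. Each replacement changes $\ln|p|$ and $\ln|q|$ by zero or by a quantity of the form $\ln|(V_u-\zeta)/(V_u'-\zeta)|$. Its tails are exponential uniformly in $\zeta$, because the ratio is at most $1+C/|V_u'-\zeta|$ in modulus, and similarly for its inverse. Summing the changes and applying Jensen's inequality in $V'$ gives (d). ∎

Part (b) is a triangle inequality. There is also a converse, which replaces the existence of geodesics. Let $\Omega$ be finite, with $x\in\Omega$ and $y\notin\Omega$. Green's identity reads

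$$G(x,y)=\sum_{u\in\Omega,\ u'\notin\Omega,\ u\sim u'}\big[G(x,u')G(u,y)-G(x,u)G(u',y)\big].$$

So there are neighbors $u,u'$, exactly one of them in $\Omega$, such that

$$T(x,u)+T(u',y)\le T(x,y)+\ln(4d|\Omega|). \tag{7}$$

This holds simultaneously for all $\Omega$, so $\Omega$ may be random.

**Lemma 2 (locality).**

(a) *If $|x-z|\le r$, $r\ge2$ and $Q=Q_{r^2+1}(x)$, then*
$$\mathbb P_Q\big(|T(x,z)-T_{Q_{r^2}(x)}(x,z)|>1\big)\le Ce^{-c\sqrt r}.$$

(b) *Let $\Lambda\supset Q_R(x)$ be finite. Outside an event of probability $Ce^{-cR}$, each of $\rho(a_x)$, $\ln n_x$, $\ln N_x$, $\ln|G(x,x)|$ changes by at most $Ce^{-cR}$ when $G$ is replaced by $G_\Lambda$. Also, both versions of $a_x$ are at distance at least $e^{-R}$ from the break points of $\rho$.*

*Proof.* (a) By (5), (FM) for the cube and the a priori bound, the two Green functions differ by at most $e^{-cr^2}$, except with $\mathbb P_Q$-probability $Ce^{-cr^2}$. By Lemma 1(c), $|G(x,z)|\ge e^{-r^{3/2}}$, except with $\mathbb P_Q$-probability $2e^{-c\sqrt r}$.

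(b) In a cube, $a_x$ is a Möbius function of $V_u$ for $u\sim x$, with derivative $-G(x,u)^2/G(x,x)^2$. By Lemma 1(a,c), this derivative is smaller than $\sqrt\epsilon$ in modulus with probability at most $C\epsilon^c$. A change of variables then gives $\mathbb P(|a_x-v|<\epsilon)\le C\epsilon^c$ for every $v$. This bound passes to $\mathbb Z^d$.

Choose a small $c_1\in(0,1)$. By (6), Lemma 1(c) and the last bound, the following hold outside an event of probability $Ce^{-cR}$:

* $\|(G-G_\Lambda)\delta_x\|_2\le e^{-c_1R}$;
* $|G(x,x)|\ge e^{-c_1R/4}$;
* $a_x$ is at distance at least $e^{-c_1R/4}$ from the break points.

These imply the claims for large $R$. For bounded $R$, increase $C$. ∎

### B. The Lyapunov norm

We need a power rate of convergence to $\gamma$. The argument adapts Talagrand's concentration method for passage times [19] and the approach of Alexander [20] and Tessera [21] to their mean.

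**Proposition 3.** *The limit $\gamma$ defines a norm with $c|x|\le\gamma(x)\le C|x|$. With $\theta=1/(144(d+1))$,*

$$\mathbb P\big(|T(0,x)-\gamma(x)|>r^{1-\theta}\big)\le Ce^{-r^c}\qquad(|x|\le r).$$

*Proof.* Put $g(x)=\mathbb ET(0,x)+C_0$ with $C_0$ large. By Lemma 1, (FM) and Jensen's inequality, $g$ is even and subadditive, and $c|x|\le g(x)\le C(1+|x|)$. Hence $\gamma$ exists, extends to a norm, and satisfies $\gamma\le g$.

*Concentration.* Let $r$ be large and $\ell=\lfloor r^{1/(8d+8)}\rfloor$. For $|u-v|\le\ell$, let $\tilde T(u,v)$ be $T_{Q_{\ell^2}(u)}(u,v)$ clipped to $[-\ell^2,\ell^2]$. By (FM) and Lemmas 1 and 2, outside an event of probability $Ce^{-r^c}$ we have, for all $u,v,w\in Q_{r^2}$,

$$T(u,w)\le T(u,v)+T(v,w)+\sqrt\ell,\qquad c|u-v|-\sqrt\ell\le T(u,v)\le\ell^{1/4}(1+|u-v|),$$

and $|T(u,v)-\tilde T(u,v)|\le1$ whenever $|u-v|\le\ell$.

Let $X$ be the minimum of $\sum_{i<n}\tilde T(x_i,x_{i+1})$ over chains $0=x_0,\dots,x_n=x$ of distinct points of $Q_{r^2}$, with steps at most $\ell$ and $n\le r\ell^{-2/3}$. When the above inequalities hold, $T(0,x)\le X+2r\ell^{-1/6}$.

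For the converse we build a chain. While $|x_i-x|>\ell$, apply (7) to $T(x_i,x)$ with $\Omega=Q_{\ell-1}(x_i)$, and take $x_{i+1}=u'$. Then

$$T(x_i,x_{i+1})+T(x_{i+1},x)\le T(x_i,x)+2\sqrt\ell,\qquad T(x_i,x_{i+1})\ge c\ell .$$

So $T(x_i,x)$ drops by at least $c\ell/2$ at each step. The points are therefore distinct, and the procedure stops within $Cr\ell^{-3/4}$ steps without leaving $Q_{r^2}$. Append $x$ if it has not been reached. This gives $|X-T(0,x)|\le Cr\ell^{-1/6}\le Cr^{1-3\theta}$.

For a minimizing chain put $\beta_z=2\ell^2\#\{i<n:z\in Q_{\ell^2}(x_i)\}$. These weights satisfy the hypothesis of Talagrand's inequality. We have $\beta_z\le C\ell^{2d+2}$ and $\sum_z\beta_z\le Cr\ell^{2d+2}$, so $\Sigma^2\le Cr^{3/2}$. Take $t=r^{7/8}$, and use $\mathbb ET(0,x)^2\le Cr^2$ to pass from the median to the mean. We obtain

$$\mathbb P\big(|T(0,x)-g(x)|>Cr^{1-3\theta}\big)\le Ce^{-r^c}. \tag{8}$$

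*The mean.* Let $\mathsf B_R=\{x\in\mathbb Z^d:g(x)\le R\}$, with $R$ large. For $x\in\mathsf B_R\setminus\mathsf B_{R/2}$, apply (7) to $T(0,x)$ with $\Omega=\mathsf B_{R/2}$. Do so in a realization where the estimate in (8) holds for all pairs in $Q_{CR}$. This gives a point $u'$ with $g(u')\le R/2+C$ and $g(x-u')\le R/2+CR^{1-3\theta}$. Hence

$$\mathsf B_R\subset\mathsf B_{R'}+\mathsf B_{R'},\qquad R'=R/2+CR^{1-3\theta}.$$

Start from a large $R_0$ and set $R_{k+1}=2R_k-4CR_k^{1-3\theta}$, with the same $C$. Then $\mathsf B_{R_k}\subset2^k\operatorname{conv}\mathsf B_{R_0}$ and $R_k\ge2^kR_0(1-O(R_0^{-3\theta}))$. Apply this to large multiples of a fixed $x\ne0$. We get

$$x\in\lambda\operatorname{conv}\mathsf B_{R_0},\qquad \lambda R_0\le(1+CR_0^{-3\theta})\gamma(x).$$

By Carathéodory's theorem, $x=\sum_{i=0}^d\lambda_iv_i$ with $v_i\in\mathsf B_{R_0}$, $\lambda_i\ge0$ and $\sum\lambda_i=\lambda$. Rounding down the $\lambda_i$ and using subadditivity gives $g(x)\le\lambda R_0+CR_0$. With $R_0=\sqrt r$, this yields $0\le g-\gamma\le Cr^{1-3\theta/2}$ on $Q_r$. Together with (8), this proves the proposition. ∎

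## IV. Counting the resonant partners

A state at the origin resonates at frequency $\omega$ with sites $y$ for which $T_y:=T(0,y)$ is within $O(1)$ of $L$. We therefore study the renewal measure

$$U(J)=\sum_y\mathbb P(T_y\in J).$$

Proposition 3 determines $U(J)$ for intervals near $L$ that are much longer than $L^{1-\theta}$. We have to reach intervals of bounded length.

### A. Local disorder on the resonant shell

Knowing that $T_y$ is near $L$ does not make rare local configurations much more likely.

**Lemma 4.** *There is a constant $C_1$ such that, if $Q$ is finite and nonempty, $b\ge C_1|Q|$, $Z\ge0$ and $\mathbb E_QZ^2\le\zeta^2$ almost surely, then for every $\lambda\in\mathbb R$*

$$\mathbb E\big[Ze^{-|T_y-\lambda|/b}\big]\le2\zeta\,\mathbb E\,e^{-|T_y-\lambda|/b}.$$

*Proof.* Let $m=\mathbb E_QT_y$. By Lemma 1(d), $\mathbb E_Qe^{2|T_y-m|/b}\le2$. The Cauchy–Schwarz and Jensen inequalities give, respectively,

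$$\mathbb E_Q\big[Ze^{-|T_y-\lambda|/b}\big]\le\sqrt2\,\zeta\, e^{-|m-\lambda|/b},\qquad \mathbb E_Qe^{-|T_y-\lambda|/b}\ge\frac{e^{-|m-\lambda|/b}}{\sqrt2}.\qquad∎$$

### B. Parallel surfaces and the renewal theorem

**Proposition 5.** *For all real $L$ we have $U([L,L+1])\le C(1+|L|)^{d-1}$. For $S\ge1$,*

$$\limsup_{L\to\infty}\left|\frac{U([L,L+S])}{SL^{d-1}}-d|B|\right|\le CS^{-\theta/2}.$$

*Proof.* By (FM), $\mathbb P(T_y\le L)\le Ce^{sL-c|y|}$, so $U((-\infty,L])\le C(1+L_+)^d$. For $\delta\in(0,1)$ put

$$h_\delta(L)=(1+|L|)^{d-1}+\delta(1+|L|)^d,\qquad M_\delta=\sup_L\frac{U([L,L+1])}{h_\delta(L)}<\infty .$$

No constant below depends on $\delta$.

*Step 1: level sets are nearly parallel.* Let $r$ be large and $\lambda\ge C_2r$, with $C_2$ large. Define

$$A=\{z:T_z\le\lambda\},\qquad D(x)=\min_{z\in A}\gamma(x-z)\quad(x\in\mathbb R^d).$$

The set $A$ is almost surely finite, and $D=\infty$ if it is empty. Fix $k_0\ge1$ such that $\gamma(x)\le4$ implies $|x|\le k_0$. Call $y$ *good* if, for all $z,z'\in Q_{k_0r}(y)$,

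$$|T(z,z')-\gamma(z-z')|\le Cr^{1-\theta},\qquad T_z\le T_{z'}+T(z',z)+r^{1-\theta}.$$

We claim that

$$y\text{ good},\quad y\notin A,\quad \min\{T_y-\lambda,D(y)\}\le2r\quad\Longrightarrow\quad|T_y-\lambda-D(y)|\le Cr^{1-\theta}. \tag{9}$$

If $D(y)\le3r$, comparison with a nearest point of $A$ gives $T_y-\lambda\le D(y)+Cr^{1-\theta}$.

Next suppose $T_y-\lambda\le5r/2$. The origin is not in $Q_{k_0r}(y)$, since otherwise goodness would give $T_y\le Cr<\lambda$. Apply (7) to $T(y,0)$ with

$$\Omega=\{u:\gamma(u-y)\le T_y-\lambda+C_3r^{1-\theta}\}.$$

If $C_3$ is large, the resulting point $u'$ has $T_{u'}\le\lambda$. Hence $D(y)\le T_y-\lambda+Cr^{1-\theta}$.

Under the hypothesis of (9), one of these two arguments applies, and its conclusion makes the other applicable. This proves (9).

*Step 2: few exceptions lie on the shell.* Let $\mathcal N$ be the number of sites $y\notin A$ that are not good and satisfy $\min\{T_y-\lambda,D(y)\}\le2r$. Put $Q=Q_{5k_0^2r^2}(y)$. Then

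$$\mathbb P_Q(y\text{ not good})\le Ce^{-r^c}.$$

For the second condition of goodness, this follows from Lemma 1(b). For the first, Lemma 2(a) transfers Proposition 3 to a finite-volume version of $T(z,z')$ that depends only on $V|_Q$. A second use of Lemma 2(a) transfers it back under $\mathbb P_Q$.

Every site counted by $\mathcal N$ satisfies

$$|T_y-\lambda|\le Y:=2r+\sum_{z\in Q_{k_0r}(y)}(T_y-T_z)_+,$$

and $Y\prec_QCr^{d+1}$ by Lemma 1(b,c). Apply Lemma 4 with $b=Cr^{2d}$ and $Z=e^{Y/b}\,1[y\text{ not good}]$. Since $\sum_y\mathbb Ee^{-|T_y-\lambda|/b}\le Cb^{d+1}M_\delta h_\delta(\lambda)$, we obtain

$$\mathbb E\mathcal N\le Ce^{-r^c}M_\delta h_\delta(\lambda). \tag{10}$$

*Step 3: Kneser's inequality.* Assign each $x\in\mathbb R^d$ to its $\gamma$-nearest point of $A$, breaking ties by a fixed ordering. Each cell is star-shaped about its center $z$. Indeed, if $x$ is assigned to $z$ and $x'\in[z,x]$, then $z$ is nearest to $x'$, and every point nearest to $x'$ is also nearest to $x$. Polar coordinates in each cell now give

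$$\operatorname{vol}\{D\in J\}=\int_Jv(t)\,dt,\qquad v(t)/t^{d-1}\text{ nonincreasing}. \tag{11}$$

Let $J,J'$ be intervals with lengths in $[\ell,2\ell]$, with $J'$ to the right of $J$ at distance $\ell$. Define $r$ by $\ell=r^{1-\theta/2}$, and set $\lambda=\inf J-r$. Then $J-\lambda$ and $J'-\lambda$ lie in $[r,r+5\ell]$.

Attach a unit cube to each site. On each cube, $D$ varies by $O(1)$. By (9),

$$\#\{y:T_y\in J'\}\le\operatorname{vol}\{D\in J'_+\}+\mathcal N,\qquad \operatorname{vol}\{D\in J_-\}\le\#\{y:T_y\in J\}+\mathcal N.$$

Here $J'_+$ is $J'-\lambda$ enlarged by $Cr^{1-\theta}$ at each end, and $J_-$ is $J-\lambda$ shortened by the same amount. Both $r^{1-\theta}/\ell$ and $\ell/r$ equal $r^{-\theta/2}$. Hence (10) and (11) give

$$\frac{U(J')}{|J'|}\le(1+C\ell^{-\theta/2})\frac{U(J)}{|J|}+Ce^{-\ell^c}M_\delta h_\delta(\inf J), \tag{12}$$

provided $\ell$ is large and $\inf J\ge(C_2+1)r$.

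*Step 4: iteration over scales.* Fix a large $S$ and let $J_0=[L,L+S]$. Take $J_{k+1}$ of length $2^{k+1}S$, at distance $2^kS$ from $J_k$. Place it always to the left for an upper bound on $U(J_0)$, and always to the right for a lower bound. Stop when the length first exceeds $L^{1-3\theta/4}$.

All these intervals lie within $O(L^{1-3\theta/4})$ of $L$, and all the corresponding $r$ are $o(L)$. So (12) applies at every step. For the last interval, Proposition 3 and the bound $\mathbb P(T_y\le2L)\le Ce^{2sL-c|y|}$ give $U(J_k)/|J_k|=(d|B|+o(1))L^{d-1}$. The errors in (12) are summable over the scales, so

$$\left|\frac{U(J_0)}S-d|B|L^{d-1}\right|\le\big(CS^{-\theta/2}+o(1)\big)L^{d-1}+Ce^{-S^c}M_\delta h_\delta(L). \tag{13}$$

First choose $S$ with $CSe^{-S^c}\le\frac12$. Use (13) for large $L$ and the crude bound for all other $L$. This gives $M_\delta\le C+\frac12M_\delta$, so $M_\delta\le2C$. Letting $\delta\to0$ proves the first assertion. Then (13) proves the second for large $S$. For bounded $S$, it follows from the first. ∎

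### C. The weights of the two wells

The tunnelling amplitude between normalized states at $0$ and $y$ will turn out to be $|G(0,y)|/(n_0n_y)$. Put $\xi_y=\ln(n_0n_y)$, $w=\rho(a_0)/N_0$ and $w'_y=\rho(a_y)$. For a measurable kernel with $0\le\kappa(t)\le Ce^{-|t|}$, define

$$\Phi_\kappa(L)=\sum_y\mathbb E\big[w\,w'_y\,\kappa(T_y+\xi_y-L)\big].$$

**Proposition 6.** *For $L\ge1$ we have $\Phi_\kappa(L)\le CL^{d-1}$. For $S\ge1$,*

$$\limsup_{L\to\infty}\left|\frac1{SL^{d-1}}\int_0^S\Phi_\kappa(L+t)\,dt-d|B|\,\nu^2P_2\int\kappa\right|\le CS^{-c}.$$

*Proof.* Let $Z_y$ depend only on the potential in $Q_k(0)\cup Q_k(y)$, with $\|Z_y\|_{L^2}\le\zeta$. Use Lemma 4 with $b=C(1+k)^d$, and then Proposition 5. For fixed $\alpha>0$ this gives

$$\sum_y\mathbb E\big[|Z_y|e^{-\alpha|T_y-L|}\big]\le C(1+k)^{d^2}\zeta L^{d-1}. \tag{14}$$

For small $\alpha$, the variables $w$, $w'_0$ and $e^{2\alpha|\ln n_0|}$ are bounded in $L^4$, and so are their versions computed in $Q_k$. For the third variable this follows from (FM), $n_0\ge|G(0,0)|$ and Lemma 1(c). By Lemma 2(b), the versions in $Q_k$ and $Q_{k+1}$ therefore differ by at most $Ce^{-ck}$ in $L^2$.

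Write each variable as the telescoping sum of these versions, and apply (14) term by term. Since $e^{\alpha|\xi_y|}\le e^{2\alpha|\ln n_0|}+e^{2\alpha|\ln n_y|}$, we get

$$\sum_y\mathbb E\,e^{\alpha|\xi_y|-\alpha|T_y-L|}\le CL^{d-1}. \tag{15}$$

This proves the first assertion.

Now let $L\ge S$ and $J=[L,L+S]$. For all real $t$ and $\xi$,

$$\Big|\int_{-\infty}^{t+\xi}\kappa-1[t\ge0]\int\kappa\Big|\le Ce^{\alpha|\xi|-\alpha|t|}.$$

So (15), used at the two ends of $J$, gives

$$\int_0^S\Phi_\kappa(L+t)\,dt=\Big(\int\kappa\Big)\sum_y\mathbb E\big[ww'_y1[T_y\in J]\big]+O(L^{d-1}).$$

Replace $w$ and $w'_y$ by their versions in $Q_k(0)$ and $Q_k(y)$. By (14) and telescoping, the error is $O(e^{-ck}SL^{d-1})$.

Next replace $T_y$ by $m_y=\mathbb E_QT_y$, where $Q=Q_k(0)\cup Q_k(y)$. The indicator changes by at most

$$\sum_{\lambda\in\{L,L+S\}}e^{|T_y-m_y|/b}\,e^{-|T_y-\lambda|/b}.$$

By Lemmas 1(d) and 4 with $b=C(1+k)^d$, the total error is $O((1+k)^{d^2}L^{d-1})$.

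For $|y|>2k$, the two weights and $m_y$ are now independent. The remaining $O((1+k)^d)$ terms are bounded. Factorize the expectation and undo both replacements. The result is

$$\sum_y\mathbb E\big[ww'_y1[T_y\in J]\big]=\nu^2P_2\,U(J)+O\big((Se^{-ck}+(1+k)^{d^2})L^{d-1}\big).$$

Take $k=\lceil\ln S\rceil$ and apply Proposition 5. ∎

## V. Two resonant wells

We now show that a two-level system describes the pair up to errors that vanish with $\omega$. Let $z_\pm$ be the eigenvalues of $\begin{pmatrix}\varepsilon&\tau\\ \tau&\varepsilon'\end{pmatrix}$, where $\tau=e^{-t}$. Define

$$\kappa_0(t)=\iint f(z_+,z_-)\,d\varepsilon\,d\varepsilon',\qquad \kappa_1(t)=2\iint\frac{\tau^2f(z_+,z_-)}{(z_+-z_-)^2}\,d\varepsilon\,d\varepsilon' .$$

Both kernels are bounded and Lipschitz, and both vanish for $t\le-C$. As $t\to\infty$, $\kappa_0(t)\to1$ and $e^{2t}\kappa_1(t)$ has a positive finite limit. The substitution $\varepsilon-\varepsilon'=\Delta\cos\varphi$, $2\tau=\Delta\sin\varphi$ gives

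$$\int\kappa_1=\frac12\int_0^\pi\sin\varphi\,d\varphi\iint_{z>z'}f(z,z')\,dz\,dz'=\frac12 . \tag{16}$$

Let $\mu_{xx'}$ and $\mu^\Lambda_{xx'}$ be the spectral measures of $H$ and $H_\Lambda$ between $\delta_x$ and $\delta_{x'}$. The latter is zero if $x'\notin\Lambda$. Then

$$\omega^2K(\omega)=\mathbb E\,(\mu_{00}\otimes\mu_{00})(f_\omega),\qquad \omega^2F_\omega(y)=\mathbb E\,(\mu_{00}\otimes\mu_{yy}-\mu_{0y}\otimes\mu_{0y})(f_\omega).$$

If $\Lambda\supset Q_R(x)$, $\Lambda'\supset Q_R(z)$ and $\omega$ is small, we have

$$\mathbb E\big|(\mu_{xx'}\otimes\mu_{zz'}-\mu^\Lambda_{xx'}\otimes\mu^{\Lambda'}_{zz'})(f_\omega)\big|\le C\omega^{-1}e^{-cR}. \tag{17}$$

To see this, convolve each measure with the Cauchy density of width $\eta\le1$. The measures have total variation at most one, so this costs $C(\eta/\omega)^{1/2}$. The resulting densities are $\pi^{-1}\operatorname{Im}G(\cdot+i\eta)$ and are bounded by $1/\eta$. By (5) at complex energy and (FM), the finite- and infinite-volume densities differ on $I$ by at most $C\eta^{-2}e^{-c_1R}$ in mean. Taking $\eta=e^{-c_1R/4}$ proves (17).

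**Proposition 7.** *As $\omega\to0$, uniformly for $E$ in compact subsets of $I$ and for $|y|\le L^{3/2}$,*

$$K(\omega)=\Phi_{\kappa_1}(L)+o(1),\qquad F_\omega(y)=\mathbb E\big[\rho(a_0)\rho(a_y)\kappa_0(T_y+\xi_y-L)\big]+o(1).$$

*Proof.* Call a quantity *negligible* if it is $O(L^{-n})$ for every $n$, and *tiny* if it is $O(e^{-L^c})$ for some $c>0$. An event is *likely* if its complement has negligible probability. Let $\Gamma=e^{(\ln L)^2}$. Multiplying a tiny quantity by a power of $\Gamma$ leaves it tiny.

*Step 1: choosing the second site.* By (17), we may compute $K$ and $F_\omega$ from the eigenfunctions of $H_\Lambda$, with $\Lambda=Q_{L^2}$. For $i\ne j$ we have $\sum_y\chi_{ij}(y)^2=\psi_i(0)^2+\psi_j(0)^2$. Up to negligible errors, therefore, $K=\sum_{y\in\Lambda}\mathbb Ek_y$ and $F_\omega(y)=\mathbb Ep_y$, where

$$p_y=\frac1{2\omega^2}\sum_{i,j}f_\omega(E_i,E_j)\chi_{ij}(y)^2,\qquad k_y=\frac1{\omega^2}\sum_{i,j}f_\omega(E_i,E_j)\chi_{ij}(y)^2\frac{\psi_i(0)^2\psi_j(0)^2}{\psi_i(0)^2+\psi_j(0)^2},$$

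with $0/0=0$. Both vanish for $y=0$, so let $y\ne0$.

By the Cauchy–Binet formula, $k_y\le2p_y\le C\det\operatorname{Im}g$, where $g$ is the block of $G_\Lambda(E+i\omega)$ on $\{0,y\}$. Minami's estimate gives $\mathbb E_{\{0,y\}}(k_y+p_y)\le C$. We may thus restrict, at negligible cost, to any likely event that does not involve $V_0,V_y$. Negligible errors remain negligible when summed over $y\in\Lambda$.

Let $G''=G_{\Lambda\setminus\{0,y\}}$. By Wegner's estimate we may assume $\|G''\|\le\Gamma$. For $x\in\{0,y\}$ put

$$\phi_x=\delta_x-G''\sum_{u\sim x}\delta_u,\qquad \tilde N_x=\|\phi_x\|^2\in[1,C\Gamma^2].$$

Then

$$(H_\Lambda-E)\phi_0=(V_0-\tilde a_0)\delta_0+\sigma\delta_y,\qquad (H_\Lambda-E)\phi_y=\sigma\delta_0+(V_y-\tilde a_y)\delta_y, \tag{18}$$

where $\tilde a_0,\tilde a_y,\sigma$ do not depend on $V_0,V_y$. Inverting this $2\times2$ system gives

$$\sigma=-\frac{G_\Lambda(0,y)}{G_\Lambda(0,0)G_\Lambda(y,y)-G_\Lambda(0,y)^2}. \tag{19}$$

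Every vector satisfies

$$\psi=\psi(0)\phi_0+\psi(y)\phi_y+G''(H_\Lambda-E)\psi . \tag{20}$$

Let $\mathcal R$ be the event that $H_\Lambda$ has at least two eigenvalues within $\Gamma^2\omega$ of $E$. Outside $\mathcal R$, both $k_y$ and $p_y$ vanish.

*Step 2: nearby sites cannot resonate.* Let $|y|\le\sqrt L$. By (19) and Lemma 1(a,c), it is likely that $|\sigma|\ge e^{-L^{3/4}}$.

On $\mathcal R$, choose a normalized combination $\psi$ of the two eigenfunctions with $\psi(y)=0$. By (20), $|\psi(0)|\ge c/\Gamma$. By (18), $\sigma\psi(0)=\langle\phi_y,(H_\Lambda-E)\psi\rangle$. Hence $|\sigma|\le C\Gamma^4\omega$, which contradicts the likely lower bound. So $\mathbb Ek_y$ and $\mathbb Ep_y$ are negligible.

The corresponding terms in the proposition, including $y=0$, are also negligible, because it is likely that $T_y+\xi_y\le L/2$.

*Step 3: distant sites form a two-level system.* Let $|y|>\sqrt L$. By (FM) for $G''$, it is likely that $|\sigma|+|\langle\phi_0,\phi_y\rangle|\le e^{-c|y|}$. Define

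$$\mathsf M=\begin{pmatrix}\varepsilon_0&\tau\\ \tau&\varepsilon_y\end{pmatrix},\qquad \varepsilon_x=\frac{V_x-\tilde a_x}{\tilde N_x},\qquad \tau=\frac\sigma{(\tilde N_0\tilde N_y)^{1/2}} .$$

For an eigenfunction with $|E_i-E|\le\Gamma^2\omega$, put $u_i=(\tilde N_0^{1/2}\psi_i(0),\tilde N_y^{1/2}\psi_i(y))$. By (20), these vectors are orthonormal up to tiny errors, so there are at most two of them. Pairing (18) with $\psi_i$ gives

$$\mathsf Mu_i=(E_i-E)u_i+\omega\cdot\text{tiny}.$$

On $\mathcal R$ there is therefore an orthogonal matrix $O$, within a tiny distance of $(u_i,u_j)$, such that

$$\mathsf M=O\operatorname{diag}(E_i-E,E_j-E)\,O^{\mathsf T}+\omega\cdot\text{tiny}.$$

Conversely, if $\|\mathsf M\|\le C\omega$, then (18) gives $\|(H_\Lambda-E)\psi\|\le C\Gamma\omega\|\psi\|$ on the span of $\phi_0,\phi_y$. So $\mathcal R$ occurs.

Let $z_\pm$ now be the eigenvalues of $\mathsf M$. Suppose that $f_\omega(E_i,E_j)$ or $f(z_+/\omega,z_-/\omega)$ is nonzero. Then the splitting is at least $c\omega$, and up to tiny errors

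$$\chi_{ij}(y)^2=\frac1{\tilde N_0\tilde N_y},\qquad \frac{\psi_i(0)^2\psi_j(0)^2}{\psi_i(0)^2+\psi_j(0)^2}=\frac{O_{11}^2O_{12}^2}{\tilde N_0}=\frac{\tau^2}{\tilde N_0(z_+-z_-)^2}.$$

Since $f$ is Lipschitz and symmetric, it follows that

$$\omega^2p_y=\frac{f(z_+/\omega,z_-/\omega)}{\tilde N_0\tilde N_y}+\text{error},\qquad \omega^2k_y=\frac{2\tau^2f(z_+/\omega,z_-/\omega)}{\tilde N_0^2\tilde N_y(z_+-z_-)^2}+\text{error}. \tag{21}$$

Each error is tiny and vanishes unless $\|\mathsf M\|\le2\Gamma^2\omega$. That event has $\mathbb P_{\{0,y\}}$-probability at most $C\Gamma^8\omega^2$. So the errors contribute a tiny amount to $\mathbb Ep_y$ and $\mathbb Ek_y$.

*Step 4: integration over the two site energies.* We have $dV_0\,dV_y=\tilde N_0\tilde N_y\,d\varepsilon_0\,d\varepsilon_y$.

If $|y|>L^{3/2}$, then $\tau/\omega$ is tiny, so $\mathbb Ek_y$ is negligible. These sites also contribute negligibly to $\Phi_{\kappa_1}$. Indeed, Hölder's inequality and (FM) give $\mathbb E\kappa_1(T_y+\xi_y-L)\le Ce^{\alpha L-c|y|}$ for small $\alpha$.

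Let $\sqrt L<|y|\le L^{3/2}$. By (18), $\tilde a_0,\tilde N_0$ are the versions of $a_0,N_0$ computed in $\Lambda\setminus\{y\}$. The same holds with $0$ and $y$ exchanged. By Lemma 2(b), it is likely that $\tilde a_0$ and $\tilde a_y$ are at distance at least $\sqrt\omega$ from the break points of $\rho$. On the support of the main terms in (21), we may then replace $\rho(V_x)$ by $\rho(\tilde a_x)$ with tiny error. Up to tiny errors this gives

$$\mathbb E_{\{0,y\}}p_y=\rho(\tilde a_0)\rho(\tilde a_y)\,\kappa_0\Big(\ln\frac\omega{|\tau|}\Big),\qquad \mathbb E_{\{0,y\}}k_y=\frac{\rho(\tilde a_0)\rho(\tilde a_y)}{\tilde N_0}\,\kappa_1\Big(\ln\frac\omega{|\tau|}\Big).$$

These expressions are bounded, so we may now restrict to any likely event. By (6), (FM) and Lemma 1(c), it is likely that

$$e^{-L^{7/4}}\le|G(0,y)|\le e^{-c\sqrt L},\quad |G_\Lambda(0,y)-G(0,y)|\le e^{-cL^2},\quad |G(0,0)|,\,|G(y,y)|\ge e^{-L^{1/4}}.$$

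Then (19) and Lemma 2(b) give $|\tau|=(1+\text{tiny})\,|G(0,y)|/(n_0n_y)$. In other words, $\ln(\omega/|\tau|)=T_y+\xi_y-L+\text{tiny}$. Lemma 2(b) also removes the tildes from the prefactors. Since the kernels are Lipschitz, taking expectations and summing over $y$ completes the proof. ∎

## VI. Enhancement, repulsion and return probability

### A. Logarithmic enhancement: proof of Theorem 1

Propositions 6 and 7 give the upper bound in (2), with the stated uniformity. Together with (16), they also give (3).

For the lower bound, choose $t_0$ such that $\kappa_1(t)\ge ce^{-2t}$ for $t\ge t_0$, and let $\kappa=1_{[t_0,t_0+1]}$. For each $S$ there is $c_S>0$ with $\kappa_1(t)\ge c_S\int_0^S\kappa(t-t')\,dt'$ for all $t$. Hence

$$\Phi_{\kappa_1}(L)\ge c_S\int_0^S\Phi_\kappa(L+t')\,dt'.$$

Since $\nu>0$ and $N_0<\infty$, we have $P_2>0$. For one sufficiently large fixed $S$, Proposition 6 bounds the right side below by $cL^{d-1}$ for all large $L$. ∎

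### B. The repulsive core: proof of Theorem 2

If $y/L\to x$, then $(T_y+\xi_y-L)/L\to\gamma(x)-1$ in probability, by Proposition 3 and the tightness of $\xi_y$. So $\kappa_0(T_y+\xi_y-L)$ tends to $0$ when $\gamma(x)<1$ and to $1$ when $\gamma(x)>1$. By Lemma 2(b), $\mathbb E[\rho(a_0)\rho(a_y)]\to\nu^2$ as $|y|\to\infty$. Proposition 7 now gives the first assertion. It also bounds $F_\omega(y)$ uniformly for $|y|\le L^{3/2}$.

Next apply (17) with cubes of radius $|y|/3$ about $0$ and $y$. The finite-volume version of $\mu_{0y}$ vanishes, and those of $\mu_{00}$ and $\mu_{yy}$ are independent. The proof of (17) also applies when its two factors come from independent samples. Therefore

$$F_\omega(\infty)=\omega^{-2}(\mathbb E\mu_{00}\otimes\mathbb E\mu_{00})(f_\omega),\qquad |F_\omega(y)-F_\omega(\infty)|\le C\omega^{-3}e^{-c|y|}.$$

For a large fixed $R$, the sites with $|y|>RL$ thus contribute $o(1)$ to the sum in (4). Comparison with a site at distance about $2RL$ shows that $F_\omega(\infty)\to\nu^2$. Bounded convergence on $|y|\le RL$ gives (4). ∎

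### C. Return probability: proof of the Corollary

By the spectral theorem and the simplicity of the spectrum,

$$\bar P(t)-\bar P(\infty)=\mathbb E\sum_{i\ne j,\ E_i,E_j\in J}\frac{\psi_i(0)^2\psi_j(0)^2}{1+t^2(E_i-E_j)^2}.$$

Let $m(\omega)$ be the expected sum of the numerators over pairs with $\omega\le|E_i-E_j|\le2\omega$. Let $\mathcal D=\{(z,z'):|z+z'|\le2,\ 1\le|z-z'|\le2\}$.

If $f$ is positive on $\mathcal D$, then $m(\omega)\le C\omega\int_JK\,dE\le C\omega L^{d-1}$ for small $\omega$. Always $m\le1$. Summing over dyadic $\omega$ gives the upper bound.

Now take $f$ supported in $\mathcal D$, and a compact interval $J'$ in the interior of $J$ with $\int_{J'}\nu\,dE>0$. Then $m(\omega)\ge c\omega\int_{J'}K\,dE$ for small $\omega$. By (2) and Fatou's lemma, this is at least a positive multiple of $\omega L^{d-1}$. Taking $\omega=1/t$ gives the lower bound. ∎

## VII. Conclusion

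Under (FM), for the site distributions of Sec. II and at positive density of states, we have shown that the two-eigenfunction correlation has order $\ln^{d-1}(1/\omega)$ at every small energy scale. It is thus enhanced for $d\ge2$ and bounded for $d=1$. The same law sets the rate at which the time-averaged return probability saturates.

The averaged prefactor of $K/\nu^2$ is $\frac d2|B|P_2$, which involves only one-eigenfunction quantities. If one adopts the scaling hypotheses $|B|\sim\xi^d$ and $P_2\sim\xi^{-d_2}$, it becomes the prefactor in (1). For $d=1$ it equals $P_2/\gamma(1)$, which tends to zero at strong disorder. So the value $1$ for independent states is not exact even in a chain.

The repulsive core is the convex body $\ln(1/\omega)B$. Its volume gives the leading connected two-level correlation, with no averaging over $\ln\omega$.

Two questions are not settled here. We have not removed the average in (3), so a bounded oscillation of $K(\omega)/L^{d-1}$ about its mean is not excluded. Our estimates are also not uniform as the mobility edge is approached, and they do not address the critical power law of Ref. [5] at $\omega\gg\delta_\xi$.
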